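\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\app}[2]{\bigskip\setcounter{equation}{0}%
\renewcommand{\theequation}{#1.\arabic{equation}}%
\noindent{\bf APPENDIX #1: #2}\ }

\begin{document}
\begin{center}
{\LARGE\bf Limits of Output Regulation for a Stochastic\\[0.5ex]
Heat Equation: A Sharp Logarithmic Law and an\\[0.5ex]
Error Floor under Typical Non-Uniform Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:} We determine how accurately one end of a heat equation with multiplicative noise $\sigma(x)y\,dB$ can be regulated by Neumann control at the other end. The reference $r$ and the boundary disturbances are finite sums of harmonics. The error is the long-run mean square, and every adapted control with full information is allowed. Let $P$ bound the mean power of control and state. For a continuous reaction coefficient, constant $\sigma\ne0$ and $r\not\equiv0$, the least error is asymptotic to $2\sigma^2\overline{r^2}/(\pi\log P)$. If $r\equiv0$ and a disturbance $w_0$ enters at the regulated end, it is asymptotic to $8\sigma^2\overline{w_0^2}/(\pi^3\log^2P)$. For a constant reaction coefficient and almost every $C^m$ profile $\sigma$, in the sense of prevalence, the error in both cases has a positive lower bound that holds for all finite powers. For $\sigma=\sigma_0+\eps\theta$, with $\sigma_0\neq0$ constant and $\theta$ typical, this floor has the exact order $1/\log(1/\eps)$ in the first case and $1/\log^2(1/\eps)$ in the second, as $\eps\to0$.

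\vspace{3mm}
\noindent{\bf Keywords:} Stochastic heat equation; boundary control; output regulation; unmatched disturbance; performance limitation.

\vspace{3mm}
\noindent{\bf AMS subject classifications:} 35K05, 60H15, 93C20, 93E20.

\section{Introduction}

A regulator should make an output follow a reference in spite of disturbances. For deterministic linear plants and harmonic signals, the internal model principle achieves zero asymptotic error with bounded effort under the usual solvability conditions \cite{FW}. The theory extends to distributed parameter systems \cite{BLGS}, and backstepping gives explicit regulators for parabolic equations \cite{Deu}.

Wu, Zhou, Deng and Guo \cite{Wu} brought disturbance observer-based control to a heat equation with multiplicative noise of constant intensity. Under a bound on that intensity they reject the disturbance completely. Their disturbance is matched, that is, it enters together with the control, and their target is zero. The state therefore decays, and the noise decays with it. If a reference has to be followed, or if the disturbance enters at the other end, then the state persists and so does the noise. The question becomes how small the error can be made.

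Related work does not answer this question. Limits on tracking under an energy constraint are known for finite-dimensional plants \cite{CHC}. For the deterministic heat equation, \cite{LMR} plans outputs that are known in advance, and \cite{BZ} estimates the cost of approximate tracking. For stochastic heat equations, much recent work concerns steering to zero by one localized control. This is possible when the noise coefficient is independent of $x$ \cite{Lu}, and on the torus when it is analytic \cite{LW} or satisfies the frequency conditions of \cite{HP}. Huang and Liu \cite{HL} constructed a smooth coefficient for which it is impossible. Failure of exact steering, however, gives no lower bound on an attainable error. To our knowledge, neither the optimal regulation error nor an error floor was known for the plant studied here.

For harmonic signals and the long-run mean square error, we obtain three results.
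a)~For constant noise intensity, we find the least error under a large power budget $P$, including its leading constant. Unless the problem is the matched one of \cite{Wu}, the error decays only logarithmically. The plant behaves as if it had a dead time $2/(\pi\log P)$.
b)~For a constant reaction coefficient and almost every $C^m$ noise profile, no finite power brings the error of an unmatched problem below a fixed positive level. A single Brownian motion is enough to cause this.
c)~In the same setting, a typical non-uniformity of size $\eps$ in a nonzero constant intensity has the same effect, up to constant factors, as the budget $P=1/\eps$.

The proof of a) uses outer functions, as in Bode-type integral constraints, and the parametrization of trajectories by the output \cite{LMR}. The error formula parallels minimum variance control with delay \cite{As}, and the controller follows linear-quadratic design for state-dependent noise \cite{Wo}. For b) and c) we show that the averaged covariance, a positive semidefinite solution of an elliptic equation, cannot grow steeply towards the actuator. The reason is that the noise converts high spatial frequencies into low ones. This conversion was used in \cite{HR,HPRY} to bound Lyapunov exponents of uncontrolled equations.

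Section \ref{S2} formulates the problem. Section \ref{S3} gives the controller and the main results. Section \ref{S4} works out an example, and Section \ref{S5} concludes. The main proofs are in the appendices.

\section{Problem formulation and preliminaries}\label{S2}

Let $B$ be a scalar Brownian motion with respect to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. We write $\|\cdot\|$ for $L^2$ norms and $\|g\|_\gamma=\|e^{-\gamma t}g\|_{L^2(0,\infty)}$. Positive constants $c,C$ may change from line to line and never depend on the control. The plant is
\begin{equation}\label{plant}
\left\{\begin{array}{l}
dy=[y_{xx}+a(x)y]dt+\sigma(x)y\,dB(t),\quad 0<x<1,\\
y_x(0,t)=w_0(t),\qquad y_x(1,t)=u(t)+w_1(t),\\
e(t)=y(0,t)-r(t),
\end{array}\right.
\end{equation}
where $a,\sigma\in C[0,1]$ and $y(\cdot,0)\in L^2_{\mathcal F_0}(\Omega;L^2(0,1))$. The signals $r,w_0,w_1$ are real linear functions of the state of a deterministic exosystem $\dot\xi=A\xi$. The following assumption holds throughout.

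\medskip
{\bf Assumption (A1).} The matrix $A$ is diagonalizable, and its distinct eigenvalues $i\nu_j$ are purely imaginary.
\medskip

Thus $r=\sum_jr_je^{i\nu_jt}$ and $w_0=\sum_jw_{0j}e^{i\nu_jt}$, with mean squares $\overline{r^2}=\sum|r_j|^2$ and $\overline{w_0^2}=\sum|w_{0j}|^2$. We call the problem \emph{matched} if $r\equiv w_0\equiv0$, and \emph{unmatched} otherwise.

A \emph{control} is any progressively measurable process with $\E\int_0^Tu^2dt<\infty$ for all $T$. It may be nonlinear, have memory and use $\xi$. For each control, \eqref{plant} has a unique variational solution, and $\E\sup_{t\le T}\|y\|^2+\E\int_0^T\|y\|_{H^1}^2dt<\infty$ \cite[Chapter 4]{LR}.

\begin{definition}
The error and the power of a control are
$$
\cE(u)=\limsup_{T\to\infty}\frac1T\E\int_0^Te^2dt,\qquad
\cP(u)=\limsup_{T\to\infty}\frac1T\E\int_0^T(u^2+\|y\|^2)dt .
$$
For $0<P\le\infty$, let $\cE^*(P)=\inf\{\cE(u):\cP(u)<P\}$, with $\inf\emptyset=\infty$.
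\end{definition}

Let $\varphi(\cdot,s)$ and $v_j$ solve
\begin{gather*}
\varphi''+a\varphi=s\varphi,\quad \varphi(0)=1,\quad \varphi'(0)=0,\\
v_j''+av_j=i\nu_jv_j,\quad v_j(0)=r_j,\quad v_j'(0)=w_{0j}.
\end{gather*}
Then $v=\sum_jv_je^{i\nu_jt}$ is the trajectory with zero error in the absence of noise. The deviation $z=y-v$ satisfies $e=z(0,\cdot)$ and
\begin{equation}\label{zsys}
dz=(z_{xx}+az)dt+\sigma(z+v)dB,\qquad z_x(0,t)=0,\quad z_x(1,t)=\tilde u(t),
\end{equation}
where $\tilde u=u+w_1-v_x(1,\cdot)$. Define
$$
J(t)=\begin{cases}\sigma(0)^2\,\overline{r^2}\;t,& r\not\equiv0,\\[1mm]
\frac2\pi\,\sigma(0)^2\,\overline{w_0^2}\;t^2,& r\equiv0.\end{cases}
$$

To interpret $J$, fix $\beta\geq0$ and $\ell\in(0,1]$. Let $h_f(t)=Y(0,t)$, where $Y_t=Y_{xx}+(a+\beta)Y$ on $(0,\ell)$, $Y(\cdot,0)=f$, $Y_x(0,\cdot)=0$, and either $Y$ or $Y_x$ vanishes at $\ell$. By comparison and the method of images, the kernel of $f\mapsto h_f(t)$ is
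$$(1+O(t))(\pi t)^{-1/2}e^{-x^2/4t}+O(e^{-c/t})\qquad(t\to0).$$
Hence $h_{\sigma v_j}(t)=\sigma(0)r_j+o(1)$. If $r\equiv0$, then $h_{\sigma v_j}(t)=2\sigma(0)w_{0j}\sqrt{t/\pi}+o(\sqrt t)$. For an unmatched problem with $\sigma(0)\ne0$, it follows that
\begin{equation}\label{J}
\sum_j\|h_{\sigma v_j}\|_{L^2(0,t)}^2=(1+o(1))J(t)\qquad(t\to0),
\end{equation}
uniformly on compact subsets of $\{\sigma\in C[0,1]:\sigma(0)\ne0\}$. So $J(t)$ is the output variance that the noise builds up in a short time $t$.

We shall use the Abel means $\langle X\rangle_\kappa=\kappa\int_0^\infty e^{-\kappa t}\E X(t)dt$. The Gram matrix of the functions $e^{i\nu_jt}$ for the weight $\kappa e^{-\kappa t}$ is $I+O(\kappa)$. Thus every Hilbert-valued function $g$ satisfies
\begin{equation}\label{bessel}
\sum_j\Big|\kappa\int_0^\infty e^{-(\kappa+i\nu_j)s}g(s)ds\Big|^2\le(1+C\kappa)\,\kappa\int_0^\infty e^{-\kappa s}|g(s)|^2ds .
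\end{equation}

\begin{lemma}\label{avg}
Let $\cP(u)<\infty$. Along a sequence $\kappa\to0$, the functions $\langle y(x)y(x')\rangle_\kappa$, $\langle z(x)z(x')\rangle_\kappa$ and $\langle e^{-i\nu_jt}y(x)\rangle_\kappa$ converge uniformly to limits $\Sigma^y$, $\Sigma^z$ and $y_j$. The two kernels are positive semidefinite. Writing $q^y,q^z$ for their diagonals, we have:

(a) $q^z(0)\le\cE(u)$ and $q^z\le C(1+\cP(u))$ on $[0,1]$.

(b) $|y_j|^2\le q^y$, and $y_j=v_j+e_j\varphi(\cdot,i\nu_j)$ with $\sum|e_j|^2\le\cE(u)$.

(c) If $a$ is constant, then in the sense of distributions
\begin{align}
(\Delta+2a+\sigma(x)\sigma(x'))\Sigma^y&=0\quad\text{in }(0,1)^2,\label{covy}\\
(\Delta+2a)\Sigma^z+\sigma(x)\sigma(x')\Sigma^y&=0\quad\text{in }(-1,1)^2,\label{covz}
\end{align}
where all functions in \eqref{covz} are extended evenly in each variable.
\end{lemma}

{\bf Proof.} It\^o's formula and the trace inequality give
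$$\tfrac d{dt}\E\|z\|^2+\E\|z_x\|^2\le C(1+\E u^2+\E\|y\|^2).$$
For a nonnegative function, the upper limit of the Abel means is at most that of the Ces\`aro means. Hence $\limsup_{\kappa\to0}\langle\|z\|_{H^1}^2\rangle_\kappa\le C(1+\cP(u))$. The Arzel\`a--Ascoli theorem gives the convergence, and (a) follows.

Averaging \eqref{zsys} against $e^{-i\nu_jt}$ shows that $f=y_j-v_j$ solves $f''+af=i\nu_jf$ with $f'(0)=0$. Together with \eqref{bessel} and the Cauchy--Schwarz inequality, this gives (b). For (c), apply It\^o's formula to $(y,p_1)(y,p_2)$ for test functions $p_1,p_2$ and take Abel means. The time derivative contributes $O(\kappa)$. The same calculation applies to the even extension of $z$, because $z_x(0,t)=0$. \hfill$\Box$

\medskip
We fix one such sequence for each control. We also need the classical H\"older stability of the elliptic Cauchy problem.

\begin{lemma}[{\cite[Section 3.3]{Is}}]\label{cauchy}
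Let $R=(0,\frac58)\times(-\frac58,\frac58)$, let $\Gamma$ be its side $x=0$, and let $R'=(0,\frac14)\times(-\frac14,\frac14)$. For each $K$ there are $C,\vartheta>0$ such that, whenever $\|\Psi\|_{H^2(R)}\le K$ and $\|b\|_{L^\infty(R)}\le K$,
$$
\|\Psi\|_{L^2(R')}\le C\big(\|\Delta\Psi+b\Psi\|_{L^2(R)}+\|\Psi\|_{H^1(\Gamma)}+\|\Psi_x\|_{L^2(\Gamma)}\big)^\vartheta .
$$
\end{lemma}

\section{Boundary control design and main results}\label{S3}

We begin with a bound valid for all controls. A small error at $x=0$ forces a very large state further inside.

\begin{lemma}\label{lower}
Let the problem be unmatched and $\sigma(0)\neq0$. For $\ell\in(0,1]$ and $\eta\in(0,1)$ there is $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$, $\cP(u)<\infty$ and $q^z(\ell)\le e^{2\lambda}$, then
$$\cE(u)\ge(1-\eta)\,J\Big(\frac{\ell^2}{\pi\lambda}\Big).$$
The number $\lambda_0$ is uniform on compact subsets of $\{\sigma\in C[0,1]:\sigma(0)\ne0\}$.
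\end{lemma}

{\bf Proof.} See Appendix A.

\medskip
Next we construct the controller. Fix $\beta>0$ and $0<\rho\le1$. For $f\in L^2(0,1)$ let
\begin{equation}\label{V}
V(f)=\min_\psi\int_0^\infty e^{2\beta t}\big(|Y(0,t)|^2+\rho|\psi(t)|^2+\rho\|Y(t)\|^2\big)dt,
\end{equation}
where $Y_t=Y_{xx}+aY$, $Y_x(0,\cdot)=0$, $Y_x(1,\cdot)=\psi$ and $Y(\cdot,0)=f$. This deterministic system can be steered to zero in unit time with $\|\psi\|\le C\|f\|$ \cite{FR}. Hence $V(f)\le C_\beta\|f\|^2$, with $C_\beta$ independent of $\rho$. The minimizer is unique and linear in $f$. Write it as $Y(t)=S(t)f$, $\psi=Uf$.

The controller responds to each noise increment with the corresponding optimal input:
\begin{equation}\label{ctrl}
\begin{aligned}
z(t)&=S(t)z(0)+\int_0^tS(t-s)n(s)\,dB(s),\qquad n=\sigma(z+v),\\
\tilde u(t)&=(Uz(0))(t)+\int_0^t(Un(s))(t-s)\,dB(s).
\end{aligned}
\end{equation}
Here $z(0)$ is the initial state. The first equation has a unique solution by Picard iteration. The pair $(z,\tilde u)$ is understood as an It\^o integral with values in $L^2(0,T;H^1)\times L^2(0,T)$, whose integrand vanishes for $t<s$. Thus $\tilde u$ has a progressively measurable version. By the stochastic Fubini theorem, $z$ solves \eqref{zsys} with this input.

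\begin{lemma}\label{upper}
Let $\sigma=\sigma_0+\eps\theta$, where $\sigma_0\ne0$ is constant, $\theta\in C[0,1]$ and $0\le\eps\le1$. Suppose that $N=\min\{P,\eps^{-2}\}$ is finite. If the problem is unmatched, suitable choices of $\beta,\rho$ in \eqref{ctrl} give
$$\cE^*(P)\le(1+o(1))\,J\Big(\frac2{\pi\log N}\Big)\qquad(N\to\infty).$$
If it is matched, then $\cE^*(P)=0$ for all large $N$.
\end{lemma}

{\bf Proof.} See Appendix B.

\medskip
For constant intensity the two bounds agree.

\begin{theorem}\label{T1}
Suppose that (A1) holds, $a\in C[0,1]$, and $\sigma\ne0$ is constant. As $P\to\infty$,
$$
\cE^*(P)\sim\frac{2\sigma^2\,\overline{r^2}}{\pi\log P}\quad\text{if }r\not\equiv0,\qquad
\cE^*(P)\sim\frac{8\sigma^2\,\overline{w_0^2}}{\pi^3\log^2P}\quad\text{if }r\equiv0,\ w_0\not\equiv0 .
$$
Zero error is attainable with finite power if and only if the problem is matched. The two asymptotic lower bounds also hold for every $\sigma\in C[0,1]$ with $\sigma(0)\neq0$, with $\sigma(0)$ in place of $\sigma$.
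\end{theorem}

{\bf Proof.} See Appendix E.

\medskip
In particular, $\cE^*(\infty)=0$ for constant intensity. We now show that this is exceptional. On $L^2(\R)$, let $D=-i\partial_x$, and let $\Pi_\omega$ be the Fourier projection onto the frequencies $|l|\le\omega/2$.

\medskip
{\bf Assumption (A2).} The function $\theta:\R\to\R$ is bounded and continuous. For all sufficiently large $\omega$ and all $F\in H^1(\R;\mathbb C)$,
\begin{equation}\label{A2}
\|F\|\le\omega^{-4/5}\|(|D|-\omega)F\|+e^{\omega^{1/3}}\big(\|\Pi_\omega F\|+\|\Pi_\omega(\theta F)\|\big).
\end{equation}

In words, multiplication by $\theta$ moves at least a subexponentially small part of any signal concentrated near $\pm\omega$ to low frequencies. A Borel subset of a separable Banach space is \emph{prevalent} if some Borel probability measure gives full mass to all its translates. One then says that \emph{almost every} element belongs to it \cite{HSY}.

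\begin{lemma}\label{typical}
For each integer $m\ge0$, almost every $\theta\in C^m(\R/2\pi\mathbb Z)$ satisfies (A2) and $\theta(0)\ne0$. So does the $C^\infty$ function of Lerch's type
\begin{equation}\label{lerch}
\theta(x)=\sum_{n\ge1}\frac{\cos(1.01^nx)}{n!}.
\end{equation}
\end{lemma}

{\bf Proof.} See Appendix C.

\medskip
The next lemma is the main step. Its bound does not involve the power.

\begin{lemma}\label{apriori}
Let $a$ and $\sigma_0$ be constants, let $\theta$ satisfy (A2), and let $\sigma=\sigma_0+\eps\theta$ with $0<\eps\le1$. Let $\cP(u)<\infty$.

(i) If $\cE(u)\le1$, then $q^z\le(2/\eps)^C$ on $[0,\frac34]$, with $C$ independent of $u$ and $\eps$.

(ii) There is $C_0=C_0(\sigma_0,\theta)$ such that $q^y=0$ on $[\frac18,\frac78]$ whenever $a\ge C_0\log^2(2/\eps)$.
\end{lemma}

{\bf Proof.} See Appendix D.

\begin{theorem}\label{T2}
Suppose that (A1) and (A2) hold, $a$ is constant, and the problem is unmatched. Let $\sigma=\sigma_0+\eps\theta$, with $\sigma_0$ constant and $0<\eps\le1$.

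(i) If $\sigma(0)\ne0$, then $\cE^*(\infty)>0$. In particular, this holds for almost every $\sigma\in C^m(\R/2\pi\mathbb Z)$, restricted to $[0,1]$.

(ii) Let $\sigma_0\ne0$. Put $k=1$ if $r\not\equiv0$, and $k=2$ otherwise. There are $c,C,\eps_0,P_0>0$ such that
$$
\frac{c}{\big(\log\min\{P,1/\eps\}\big)^k}\le\cE^*(P)\le\frac{C}{\big(\log\min\{P,1/\eps\}\big)^k}
$$
for all $0<\eps\le\eps_0$ and $P_0\le P\le\infty$.

(iii) Let $a\ge C_0\log^2(2/\eps)$. If $w_0\not\equiv0$, no control has finite power. If $w_0\equiv0$, every control of finite power has $\cE(u)\ge\overline{r^2}$.
\end{theorem}

{\bf Proof.} See Appendix E.

\begin{remark}
The lower bounds apply to every observer-based, adaptive or sliding mode controller of finite power. The controller \eqref{ctrl} uses $y$, $B$ and the exogenous signals. The disturbances need not be known initially. Testing \eqref{plant} against $1-x$ and $x$ recovers $w_0,w_1$ on an initial time interval from $y,u,B$, and hence for all times. An initial interval does not affect $\cE$ or $\cP$.
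\end{remark}

\section{An example}\label{S4}

Take the data of \cite{Wu}: $a=4\pi^2+1.005$, $\sigma=0.1$, and an exosystem of frequency $2$. By Theorem \ref{T1}, the effect of the signal $\cos2t$ depends on where it enters.
\begin{center}
\begin{tabular}{l|l}
Role of $\cos 2t$ & Least error as $P\to\infty$\\\hline
disturbance at the actuator & $0$\\
disturbance at the regulated end & $\sim0.04/(\pi^3\log^2P)$\\
reference & $\sim0.01/(\pi\log P)$
\end{tabular}
\end{center}
Asymptotically, halving the tracking error requires squaring the budget. Now replace $\sigma$ by $0.1+\eps\theta$, with $\theta$ from \eqref{lerch}. This profile tends to $0.1$ in $C^\infty$ as $\eps\to0$. Yet for small $\eps$, every controller of finite power leaves a tracking error of at least $c/\log(1/\eps)$.

\section{Concluding remarks}\label{S5}

When the noise intensity is nonzero at the regulated end, complete rejection with finite power is confined to the matched problem. For uniform noise, the optimal error is the variance accumulated during the time $2/(\pi\log P)$. For a constant reaction coefficient and typical non-uniform noise, a positive error remains at every finite power.

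Several questions are left open. We have not found the leading constant of the floor. Theorem \ref{T2} does not cover variable reaction coefficients, or periodic analytic profiles, which violate (A2). We also do not know whether the constants of Theorem \ref{T1} can be attained by measuring only the error.

\app{A}{Proof of Lemma \ref{lower}.}

{\bf Step 1: A filter.} For $\lambda\ge2$ and $\Re s>0$, put
$$
W(s)=\exp\Big(-\frac2\pi\int_{2\lambda^2}^\infty\frac{s}{s^2+\nu^2}\big(\sqrt{\nu/2}-\lambda\big)d\nu\Big).
$$
This is a bounded outer function. Since $\Re\sqrt s$ is the Poisson integral of $\sqrt{|\nu|/2}$,
\begin{equation}\label{W1}
|W(i\nu)|=\min\{1,e^{\lambda-\sqrt{|\nu|/2}}\},\qquad |W(s)|\le e^{\lambda-\Re\sqrt s}.
\end{equation}
The boundary modulus is even and nonincreasing in $|\nu|$. Therefore, on each vertical line, $|W|$ is largest on the real axis. We have
$$\frac2\pi\int_{2\lambda^2}^\infty\big(\sqrt{\nu/2}-\lambda\big)\frac{d\nu}{\nu^2}=\frac1{\pi\lambda}.$$
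For $s=\eta\lambda^2$ and $\nu\geq2\lambda^2$ we have $s^2+\nu^2\le(1+\eta^2/4)\nu^2$. Hence
\begin{equation}\label{W2}
\sup_\nu|W(\eta\lambda^2+i\nu)|\le\exp\Big(-\frac{\eta\lambda}{\pi(1+\eta^2/4)}\Big).
\end{equation}
The same integral gives $|\log W(s)+s/(\pi\lambda)|\le C|s|^3\lambda^{-5}$ for $|s|\le\lambda^2$. As $|W|\le1$, it follows that
\begin{equation}\label{W3}
|1-e^{i\nu/(\pi\lambda)}W(i\nu)|\le C|\nu|^3\lambda^{-5}\qquad(\nu\in\R).
\end{equation}
Finally, the Volterra equation for $\varphi$ gives, for $\Re s\ge0$,
\begin{equation}\label{phi}
\begin{gathered}
|\varphi|+(1+|s|)^{-1/2}|\varphi_x|\le Ce^{\Re\sqrt s},\\
\varphi(\ell,s)=\cosh(\ell\sqrt s)+O\big(|s|^{-1/2}e^{\ell\Re\sqrt s}\big).
\end{gathered}
\end{equation}

{\bf Step 2: The dead time.} Fix $\gamma>\|a\|_\infty$ so large that $|\varphi(\ell,s)|\ge\frac14e^{\ell\Re\sqrt s}$ for $\Re s\ge\gamma$. Let $Y$ solve $Y_t=Y_{xx}+aY$ on $(0,\ell)$, with $Y_x(0,\cdot)=0$, $Y(\cdot,0)=f$ and $e^{-\gamma t}Y\in L^2(0,\infty;H^1)$. Take $h_f$ with $\beta=0$ and the Dirichlet condition at $\ell$. Then $\|h_f\|_\gamma\le C\|f\|$.

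The Laplace transform of $g=Y(0,\cdot)-h_f$ is $\hat g(s)=\hat Y(\ell,s)/\varphi(\ell,s)$. A function in the Hardy space $H^2$, divided by a bounded outer function, is in $H^2$ if its boundary values are in $L^2$ \cite[Chapter II]{Ga}. By \eqref{W1}, $\hat g(\gamma+s)/W(\ell^2s)$ is therefore the Laplace transform of a function with $L^2$ norm at most $\|g\|_\gamma+4e^{-\lambda}\|Y(\ell,\cdot)\|_\gamma$.

Put $s_1=\eta\lambda^2/\ell^2$ and $t_1=(1-\eta)\ell^2/(\pi\lambda)$. Plancherel's theorem on the line $\Re s=s_1$ and \eqref{W2} give
$$
\|g\|_{L^2(0,t_1)}\le e^{(\gamma+s_1)t_1}\|g\|_{\gamma+s_1}\le Ce^{-c\lambda}\big(\|g\|_\gamma+e^{-\lambda}\|Y(\ell,\cdot)\|_\gamma\big),
$$
with $c=\eta^2/(2\pi)$. Consequently, as $\lambda\to\infty$,
\begin{equation}\label{dead}
\|h_f\|_{L^2(0,t_1)}\le(1+o(1))\|Y(0,\cdot)\|_\gamma+Ce^{-c\lambda}\big(\|f\|+e^{-\lambda}\|Y(\ell,\cdot)\|_\gamma\big).
\end{equation}

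{\bf Step 3: The mean response to the noise.} We may assume $\cE(u)\le1$. For a square integrable random variable $X$, define the function $s\mapsto\mathcal R_sX$ by
$$\E\Big[X\int_0^\infty g\,dB\Big]=\int_0^\infty g(s)\,\mathcal R_sX\,ds\quad\text{for all deterministic }g\in L^2(0,\infty).$$
Then $\int|\mathcal R_sX|^2ds\le\E|X|^2$. If $X$ is $\mathcal F_t$-measurable, then $\mathcal R_sX=0$ for $s>t$.

Apply $\mathcal R_s$ to the weak form of \eqref{zsys}. By the It\^o isometry, the stochastic integral contributes $\sigma\E y(s)$ for $t>s$. Thus, for almost every $s$, the function $t\mapsto\mathcal R_sz(s+t)$ solves the deterministic equation, with zero flux at $x=0$ and initial value $\sigma\E y(s)$. Hence
$$Y_j(t)=\kappa\int_0^\infty e^{-(\kappa+i\nu_j)s}\,\mathcal R_sz(s+t)\,ds$$
solves it with initial value $\sigma\langle e^{-i\nu_jt}y\rangle_\kappa$. For $\kappa\le2\gamma$, \eqref{bessel} gives
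\begin{align*}
\sum_j\|Y_j(x,\cdot)\|_\gamma^2&\le(1+C\kappa)\kappa\int_0^\infty\!\!\int_0^\infty e^{-\kappa(s+t)}|\mathcal R_sz(x,s+t)|^2\,ds\,dt\\
&\le(1+C\kappa)\langle z(x)^2\rangle_\kappa .
\end{align*}
The same estimate holds with $H^1$ norms, so Step 2 applies to $Y_j$. Sum \eqref{dead} in $\ell^2$ over $j$ and let $\kappa\to0$ along the chosen sequence. The $y_j$ are bounded by Lemma \ref{avg}(b), and $q^z(\ell)\le e^{2\lambda}$. We obtain
$$\Big(\sum_j\|h_{\sigma y_j}\|^2_{L^2(0,t_1)}\Big)^{1/2}\le(1+o(1))\sqrt{\cE(u)}+Ce^{-c\lambda}.$$
By Lemma \ref{avg}(b), replacing $y_j$ by $v_j$ changes the left side by at most $C\sqrt{t_1\cE(u)}$. Now \eqref{J} gives $\cE(u)\ge(1-o(1))J(t_1)$. Since $J$ is a monomial and $\eta$ is arbitrary, the lemma follows. All estimates are uniform on the stated compact sets. \hfill$\Box$

\app{B}{Proof of Lemma \ref{upper}.} Fix $\eta\in(0,1)$ and take $\beta=2\sigma_0^2/\eta$.

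{\bf Step 1: The closed loop.} Let $c_f(t)$ be the expression in parentheses in \eqref{V}, evaluated on the optimal trajectory. Tails of optimal trajectories are optimal, so $V(S(t)f)=\int_t^\infty e^{2\beta(t'-t)}c_f(t')dt'$. Integration in $t$ gives
$$\int_0^\infty\big[c_f(t)+2\beta V(S(t)f)\big]dt=V(f).$$
The It\^o isometry in \eqref{ctrl} therefore yields
\begin{multline*}
\E\int_0^T\big[e^2+\rho\tilde u^2+\rho\|z\|^2+2\beta V(z)\big]dt\\
\le\E V(z(0))+\E\int_0^TV(\sigma z+\sigma v)\,dt .
\end{multline*}
Since $\sqrt V$ is a seminorm,
$$V(\sigma z+\sigma v)\le(1+\eta)V(\sigma v)+\frac4\eta\big(\sigma_0^2V(z)+C_\beta\eps^2\|\theta\|_\infty^2\|z\|^2\big).$$
Suppose that $\rho\ge8C_\beta\eps^2\|\theta\|_\infty^2/\eta$. Then the last two terms are absorbed by $2\beta V(z)+\frac\rho2\|z\|^2$. The time average of $V(\sigma v)$ is $\sum_jV(\sigma v_j)$. Hence
\begin{equation}\label{cl}
\cE(u)\le(1+\eta)\sum_jV(\sigma v_j),\qquad \cP(u)\le C/\rho,
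\end{equation}
with $C$ independent of $\rho$ and $\eps$. Take $\rho=C_1/N$ with $C_1$ large. For large $N$, all conditions on $\rho$ hold and $\cP(u)<P$. In the matched case $v=0$, and we are done.

{\bf Step 2: An estimate of $V$.} Replacing $a$ by $a+\beta$, also in $\varphi$, removes the exponential weight from \eqref{V}. Let $Y^0$ start from $f$, evolve with zero input on $[0,1]$, and be steered to zero at time $2$ by an input of norm at most $C\|f\|$. Its output $h$ vanishes for $t\geq2$. On $(0,1)$ it equals $h_f$, taken with the Neumann condition at $\ell=1$. Moreover,
$$|h^{(i)}(t)|\le Ct^{-i-1/4}\|f\|\qquad(0\le i\le3).$$
For the free response this is the smoothing estimate of the analytic semigroup. For the forced response it holds because the transfer function $1/\varphi_x(1,s)$ decays like $e^{-\Re\sqrt s}$ on a vertical line.

Put $t_*=1/(\pi\lambda)$. Choose a smooth function $0\le\chi\le1$ that vanishes on $[0,1]$ and equals $1$ on $[1+\eta,\infty)$. Let $G(t)=\chi(t/t_*)h(t)$. Then $\|G\|_{H^1}\le C\lambda\|f\|$ and $\|G'''\|\le C\lambda^3\|f\|$. Define $Y^1$ by its Laplace transform,
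$$\hat Y^1(x,s)=\varphi(x,s)\,W(s)\,e^{st_*}\hat G(s).$$
Here $e^{st_*}\hat G$ is the transform of $G(\cdot+t_*)\in H_0^1(0,\infty)$. By \eqref{W1}, \eqref{phi} and the Paley--Wiener theorem, $Y^1$ is a trajectory with zero initial state. Its state and input have $L^2$ norms at most $C\lambda e^\lambda\|f\|$. By \eqref{W3},
$$\|Y^1(0,\cdot)-G\|\le C\lambda^{-5}\|G'''\|\le C\lambda^{-2}\|f\|.$$
Using $Y^0-Y^1$ in \eqref{V}, we find
$$\sqrt{V(f)}\le\|h_f\|_{L^2(0,(1+\eta)t_*)}+C\big(\lambda^{-2}+\sqrt\rho\,\lambda e^\lambda\big)\|f\|.$$
Take $\lambda=\frac{1-\eta}2\log(1/\rho)$. The last term is then $O(\lambda^{-2})\|f\|$, whereas $\sqrt{J(t_*)}\ge c/\lambda$. By \eqref{J} and \eqref{cl},
$$\cE(u)\le(1+\eta+o(1))\,J\Big(\frac{1+\eta}{1-\eta}\cdot\frac2{\pi\log N}\Big).$$
Since $\eta$ is arbitrary, the lemma follows. \hfill$\Box$

\app{C}{Proof of Lemma \ref{typical}.}

{\bf Step 1: A sufficient condition.} Fix a smooth cutoff $\chi_0$ supported in $[-\frac14,\frac14]$ and equal to $1$ on $[-\frac18,\frac18]$. Put $\theta^\omega=\theta-\chi_0(D/\omega)\theta$ and $M_\omega=\|\theta^\omega\|_\infty$. Split $F$ according to the frequencies $|l|\le\omega/2$ and $\pm l>\omega/2$:
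$$F=\Pi_\omega F+e^{i\omega x}F_++e^{-i\omega x}F_-,\qquad\|F_\pm'\|\le\|(|D|-\omega)F\|.$$
For $\chi_j\in C_c^\infty(-\frac14,\frac14)$, let $\alpha_j^\pm=\chi_j(D/\omega)(\theta e^{\pm i\omega x})$. In this expression and in $\chi_j(D/\omega)(\theta e^{\pm i\omega x}F_\pm)$, the Fourier supports allow us to replace $\theta$ by $\theta^\omega$. Write the multiplier as a convolution and use $\|F_\pm(\cdot-t)-F_\pm\|\le|t|\|F_\pm'\|$. This gives
$$\|\chi_j(D/\omega)(\theta e^{\pm i\omega x}F_\pm)-\alpha_j^\pm F_\pm\|\le CM_\omega\omega^{-1}\|F_\pm'\|.$$

Suppose that for each large $\omega$ there are cutoffs $\chi_j$, bounded in number and in $C^\infty$, such that
\begin{equation}\label{frame}
\sum_j|\alpha_j^+(x)b_++\alpha_j^-(x)b_-|^2\ge s_\omega^2|b|^2\qquad(x\in\R,\ b\in\mathbb C^2),
\end{equation}
where $s_\omega\ge\max\{\omega^{-1/6}M_\omega,\ e^{-\omega^{1/4}}\}$. Then
$$s_\omega\|F-\Pi_\omega F\|\le C\big(\|\Pi_\omega(\theta F)\|+\|\Pi_\omega F\|\big)+CM_\omega\omega^{-1}\|(|D|-\omega)F\|.$$
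Since $5/6>4/5$, (A2) follows.

{\bf Step 2: Prevalence.} Let $g_k$, $k\ge1$, be independent standard complex Gaussian variables, and put $g_{-k}=\bar g_k$. Fix a real $\theta_0\in C^m(\R/2\pi\mathbb Z)$ and let
$$\theta=\theta_0+\sum_{k\ne0}|k|^{-m-11/20}g_ke^{ikx}=\sum_kc_ke^{ikx}.$$
By Kolmogorov's criterion, $\theta\in C^m$ almost surely, so $M_\omega=O(\omega^{-m})$. Choose $50(m+4)$ nonzero cutoffs $\chi_j$ with disjoint supports in $(0,\frac14)$. We have
$$\alpha_j^\pm(x)=e^{\pm i\omega x}\sum_k\chi_j(k/\omega\pm1)\,c_ke^{ikx}.$$
The factors $e^{\pm i\omega x}$ can be absorbed into $b_\pm$. The remaining sums are $2\pi$-periodic, and they involve disjoint sets of values of $|k|$.

Fix $x$, a unit vector $b$, and $\omega\in[n,n+1]$ with $n$ large. The variables $\alpha_j^+b_++\alpha_j^-b_-$ are independent translates of circular Gaussian variables, with variances at least $cn^{-2m-1/10}$. Each has modulus below $2n^{-m-1/10}$ with probability at most $Cn^{-1/10}$. So all of them do with probability at most $Cn^{-5(m+4)}$.

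The five-dimensional set of parameters $(x,\omega,b)$ has a net of mesh $n^{-m-3}$ with $O(n^{5(m+3)})$ points. The sums have Lipschitz constants $O(n^2\|\theta\|_\infty)$ in these parameters. By the Borel--Cantelli lemma, almost surely \eqref{frame} holds for all large $\omega$, with $s_\omega=\lfloor\omega\rfloor^{-m-1/10}$. Also $\theta(0)\ne0$ almost surely. The set of functions satisfying (A2) is a countable union of closed sets, and $\theta_0$ was arbitrary. This proves prevalence.

{\bf Step 3: The function \eqref{lerch}.} Put $p=1.01$. For $t\in[1,p]$, the numbers $2t-p^2<2t-p<2t-1$ lie in $[0.97,1.03]$, with gaps $0.0101$ and $0.01$. If all three were integer powers of $p$, they would be consecutive powers. This is impossible, since the gaps between consecutive powers increase.

By compactness and scaling, for each large $\omega$ there is therefore $k_0=p^n$ with $|k_0/\omega-1|\le0.03$, such that $2\omega-k_0$ is at distance at least $c\omega$ from every power of $p$. Take a sufficiently narrow bump with value $1$ at its centre. Let $\chi_1,\chi_2$ be its translates to $\pm(1-k_0/\omega)$. Then $\alpha_1^-=\alpha_2^+=0$ and $|\alpha_1^+|=|\alpha_2^-|=1/(2\,n!)$. Finally, $n=O(\log\omega)$ and
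$$M_\omega\le C\sum_{p^j\ge\omega/8}\frac1{j!}\le\frac{(\log\omega)^C}{n!}.$$
So Step 1 applies with $s_\omega=1/(2\,n!)$. \hfill$\Box$

\app{D}{Proof of Lemma \ref{apriori}.} We first prove the following local statement.

\medskip
{\bf Claim.} \emph{There is $C_*=C_*(\sigma_0,\theta)$ with the following property. Let $[x_*-\delta,x_*+\delta]\subset(0,1)$ and $q^y(x_*)>0$. Let $\mu\in\R$ and $\omega>0$ satisfy}
$$\omega^2=\mu^2+a,\qquad|\mu|\le2\omega,\qquad\omega\delta^2\ge1,\qquad\omega\delta\ge C_*\log(2/\eps).$$
\emph{Then the inequality}
\begin{equation}\label{touch}
q^y(x_*+\zeta)\le q^y(x_*)\,e^{2\mu\zeta+2\omega\zeta^2/\delta}
\end{equation}
\emph{cannot hold for all $|\zeta|\le\delta$.}
\medskip

Suppose that it does. Since $\Sigma^y$ is continuous and positive semidefinite, $\Sigma^y(x,x')=(X(x),X(x'))$ for a continuous function $X$ with values in a separable Hilbert space. We complexify this space and denote its norm by $|\cdot|$. Put
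$$Z(\zeta)=e^{-\mu\zeta}X(x_*+\zeta)/|X(x_*)|,\qquad Z[p]=\int p(\zeta)Z(\zeta)\,d\zeta .$$
Then $|Z(0)|=1$ and $|Z(\zeta)|\le e^{\omega\zeta^2/\delta}$. We regard $\sigma$ and $\theta$ as functions of $\zeta$. Testing \eqref{covy} with the tensor product of $e^{-\mu\zeta}p$ and its conjugate gives
\begin{equation}\label{id}
2\Re\big(Z[\mathcal Lp],Z[p]\big)+|Z[\sigma p]|^2=0,\qquad\mathcal Lp=p''-2\mu p'+\omega^2p,
\end{equation}
for all complex $p\in C_c^\infty(-\delta,\delta)$.

Choose $\chi\in C_c^\infty(-\delta,\delta)$, equal to $1$ on $[-\delta/2,\delta/2]$, with $|\chi^{(j)}|\le C\delta^{-j}$ for $j\le 2$. Set
$$\alpha=\frac\delta{64\omega},\qquad\phi=\chi e^{-\zeta^2/4\alpha},\qquad F=\phi Z .$$
The hypotheses imply $\omega\delta\ge\sqrt\omega$, $\alpha\le\delta^2$ and $1/\alpha\le64\omega^{3/2}$. For large $C_*$, the number $\omega$ is large, and its powers are absorbed by factors $e^{-c\omega\delta}$. In Steps 1 and 2, hats denote Fourier transforms in $\zeta$, and constants depend only on $\sigma_0$ and $\theta$.

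{\bf Step 1: $F$ and $\theta F$ have almost no low frequencies.} For $|l|\le\omega/2$ and $0\le s\le\alpha/2$, let
$$p_s(\zeta)=\sqrt{\frac\alpha{\alpha-s}}\,\exp\Big(-\omega^2s-\alpha l^2-\frac{(\zeta+2\mu s+2i\alpha l)^2}{4(\alpha-s)}\Big).$$
Then $\partial_sp_s=-\mathcal Lp_s$ and $p_0=e^{-\zeta^2/4\alpha-il\zeta}$. Since $\alpha l^2s/(\alpha-s)\le\omega^2s/2$,
$$|p_s|\le\sqrt2\,e^{-\omega^2s/2-(\zeta+2\mu s)^2/4\alpha}.$$
Also $\zeta^2\le2(\zeta+2\mu s)^2+16\alpha\omega^2s$ and $\omega/\delta=1/(64\alpha)$. Hence
\begin{equation}\label{packet}
|p_s|\,|Z|\le\sqrt2\,e^{-\omega^2s/4-(\zeta+2\mu s)^2/8\alpha}.
\end{equation}
The first derivatives of $p_s$ satisfy the same bound with an extra factor $\omega^C$. The right side of \eqref{packet} is at most $Ce^{-c\omega\delta}$ when $s=\alpha/2$. The same is true on the support of $\chi'$, because $|2\mu s|\le\delta/32$. Applying \eqref{id} to $\chi p_s$, we get
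$$\frac d{ds}|Z[\chi p_s]|^2=|Z[\sigma\chi p_s]|^2+O(e^{-c\omega\delta}).$$
Integration over $[0,\alpha/2]$ gives
$$|Z[\chi p_0]|^2+\int_0^{\alpha/2}|Z[\sigma\chi p_s]|^2ds\le e^{-c\omega\delta}.$$
The function $s\mapsto|Z[\sigma\chi p_s]|$ has Lipschitz constant at most $\omega^C$. Averaging it over $0\le s\le e^{-c\omega\delta/3}$ bounds its value at $s=0$. With a smaller $c$, we obtain
$$|\hat F(l)|+|\widehat{\sigma F}(l)|\le e^{-c\omega\delta}\qquad(|l|\le\omega/2).$$
Now $\eps\theta F=\sigma F-\sigma_0F$, and $1/\eps\le e^{\omega\delta/C_*}$. For large $C_*$ it follows that
\begin{equation}\label{low}
\|\Pi_\omega F\|+\|\Pi_\omega(\theta F)\|\le e^{-c\omega\delta/2}\le e^{-c\sqrt\omega/2}.
\end{equation}

{\bf Step 2: $F$ is concentrated near the frequencies $\pm\omega$.} Put $F_j=\phi^{(j)}Z$. Then $\|F_j\|\le C\alpha^{1/4-j/2}$ for $j=0,1,2$. For every real $l$,
$$\mathcal L(\phi e^{-il\zeta})=e^{-il\zeta}\big[(\omega^2-l^2+2i\mu l)\phi-2(\mu+il)\phi'+\phi''\big].$$
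Inserting this in \eqref{id} gives
$$|\omega^2-l^2|\,|\hat F|^2\le\big(2|\mu+il|\,|\hat F_1|+|\hat F_2|\big)|\hat F|+|\widehat{\sigma F}|^2 .$$
Solving this quadratic inequality for $|\hat F|$, we find
$$\big||l|-\omega\big|\,|\hat F|\le4|\hat F_1|+\omega^{-1}|\hat F_2|+|\widehat{\sigma F}| .$$
Thus $F\in H^1$ and $\|(|D|-\omega)F\|\le C\alpha^{-1/4}$.

Inequality \eqref{A2} is invariant under translation. It extends to Hilbert-valued functions by Minkowski's inequality. With \eqref{low}, it gives $\|F\|\le C\omega^{-4/5}\alpha^{-1/4}$.

On the other hand, apply the Cauchy--Schwarz inequality to $\int|\hat F|\,dl$ with the weight $t^2+(|l|-\omega)^2$, and optimize in $t>0$. This yields
$$1=|F(0)|^2\le C\|F\|\,\|(|D|-\omega)F\|\le C\omega^{-4/5}\alpha^{-1/2}\le C\omega^{-1/20}.$$
For large $C_*$ this is false. The Claim is proved.

{\bf Step 3: A growth bound.} Let $\Lambda=C_1\log(2/\eps)$, where $C_1$ is large and in particular $\Lambda^2\ge2|a|$. Put $\Phi(x)=\Lambda/(\frac78-x)$. Suppose that $e^{-2\Phi}q^y$ attains a positive maximum over $[0,\frac78)$ at a point $x_*\ge\frac18$. Set
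$$b=\tfrac78-x_*,\qquad\delta=b/8,\qquad\mu=\Phi'(x_*)=\Lambda/b^2,\qquad\omega=\sqrt{\mu^2+a}.$$
Then $\omega\ge\mu/2$ and $\omega\delta\geq\omega\delta^2\ge\Lambda/128$. For $|x-x_*|\le\delta$ we have $\Phi''/2\le2\mu/b\le\omega/\delta$. Maximality and Taylor's formula give \eqref{touch}, contrary to the Claim. Therefore
\begin{equation}\label{growth}
\max_{[0,3/4]}q^y\le e^{16\Lambda}\max_{[0,1/8]}q^y .
\end{equation}

{\bf Step 4: Proof of (i).} Put $Q=1+\max_{[0,3/4]}q^z$ and $\Psi=\Sigma^z/Q$. On $[-\frac34,\frac34]^2$ we have $|\Psi|\le1$ and $|\Sigma^y-\Sigma^z|\le C\sqrt Q$. By \eqref{covz},
$$\big|(\Delta+2a+\sigma(x)\sigma(x'))\Psi\big|\le CQ^{-1/2}.$$
Interior elliptic estimates bound $\Psi$ in $W^{2,4}(R)$, and hence in $C^{1,1/2}(\bar R)$.

On $\Gamma$, evenness gives $\Psi_x=0$. Positive semidefiniteness and $q^z(0)\le1$ give $|\Psi|\le Q^{-1/2}$ there. By interpolation, $\|\Psi\|_{C^1(\Gamma)}\le CQ^{-1/6}$. Lemma \ref{cauchy} yields $\|\Psi\|_{L^2(R')}\le CQ^{-\vartheta/6}$, where we may take $\vartheta\le1$. Since $\Psi$ is Lipschitz, $\sup_{R'}|\Psi|\le CQ^{-\vartheta/12}$.

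The functions $\sqrt{q^y}$ and $\sqrt{q^z}$ differ by at most a constant. So \eqref{growth} gives
$$Q\le Ce^{16\Lambda}Q^{1-\vartheta/12}.$$
Hence $Q\le(2/\eps)^C$.

{\bf Step 5: Proof of (ii).} Now take $\Lambda=\sqrt a$ and
$$\Phi(x)=\frac\Lambda{7/8-x}+\frac\Lambda{x-1/8}.$$
If $q^y\not\equiv0$ on $(\frac18,\frac78)$, then $e^{-2\Phi}q^y$ has a positive maximum at a point $x_*$ of this interval. Let $b$ be its distance to the nearer endpoint. Put $\delta=b/32$, $\mu=\Phi'(x_*)$ and $\omega=\sqrt{\mu^2+\Lambda^2}$.

We have $\Lambda/b^2\le|\mu|+8\Lambda\le9\omega$, so $\omega\delta\ge\omega\delta^2\ge10^{-4}\Lambda$. For $|x-x_*|\le\delta$ we have $\Phi''/2\le3\Lambda/b^3\le\omega/\delta$. Thus \eqref{touch} holds. If $C_0$ is large, this contradicts the Claim. \hfill$\Box$

\app{E}{Proofs of Theorems \ref{T1} and \ref{T2}.}

Let the problem be unmatched, with $\sigma(0)\neq0$. If $\cP(u)<P<\infty$, then $q^z(1)\le C(1+P)$ by Lemma \ref{avg}(a). Apply Lemma \ref{lower} with $\ell=1$ and $\lambda=\frac12\log(C(1+P))$. It gives
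\begin{equation}\label{lb}
\cE^*(P)\ge(1-o(1))\,J\Big(\frac2{\pi\log P}\Big)\qquad(P\to\infty).
\end{equation}
For constant $\sigma$, Lemma \ref{upper} with $\eps=0$ gives the reverse inequality. Substituting the definition of $J$ gives both formulas of Theorem \ref{T1}. By \eqref{lb}, no control of finite power has zero error. In the matched case, \eqref{cl} shows that the control \eqref{ctrl} has zero error and finite power. This proves Theorem \ref{T1}.

Under the hypotheses of Theorem \ref{T2}, let $\sigma(0)\neq0$, $\cP(u)<\infty$ and $\cE(u)\le1$. Lemma \ref{apriori}(i) gives $q^z(\frac34)\le(2/\eps)^C$. Lemma \ref{lower}, with $\ell=\frac34$ and $\eta=\frac12$, then yields
\begin{equation}\label{floor}
\cE(u)\ge\frac12J\Big(\frac9{16\pi\lambda}\Big),\qquad\lambda=\max\{\lambda_0,\ C\log(2/\eps)\}.
\end{equation}
The right side is positive and independent of $u$. This proves the first assertion of (i). The second follows from Lemma \ref{typical}, with $\sigma_0=0$ and $\eps=1$.

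For (ii), choose $\eps_0$ so that $|\sigma(0)|\ge|\sigma_0|/2$ for $0\le\eps\le\eps_0$. These profiles form a compact set, so \eqref{lb} and \eqref{floor} are uniform in $\eps$. Together they give the lower bound. Lemma \ref{upper} gives the upper bound, after decreasing $\eps_0$ and increasing $P_0$ if necessary.

For (iii), let $\cP(u)<\infty$. By Lemma \ref{apriori}(ii) and Lemma \ref{avg}(b), each $y_j$ vanishes on an interval. It solves a linear homogeneous ordinary differential equation, so it vanishes identically. Hence $w_{0j}=y_j'(0)=0$ and $e_j=-r_j$ for every $j$. Thus $w_0\equiv0$ and $\cE(u)\ge\sum|r_j|^2=\overline{r^2}$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{As} K.J. \AA str\"om, \emph{Introduction to Stochastic Control Theory}, Academic Press, 1970.
\bibitem{BZ} J.A. B\'arcena-Petisco and E. Zuazua, Tracking controllability for the heat equation, \emph{IEEE Trans. Automat. Control}, 70 (2025).
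\bibitem{BLGS} C.I. Byrnes, I.G. Lauk\'o, D.S. Gilliam and V.I. Shubov, Output regulation for linear distributed parameter systems, \emph{IEEE Trans. Automat. Control}, 45 (2000).
\bibitem{CHC} J. Chen, S. Hara and G. Chen, Best tracking and regulation performance under control energy constraint, \emph{IEEE Trans. Automat. Control}, 48 (2003).
\bibitem{Deu} J. Deutscher, A backstepping approach to the output regulation of boundary controlled parabolic PDEs, \emph{Automatica}, 57 (2015).
\bibitem{FR} H.O. Fattorini and D.L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.}, 43 (1971).
\bibitem{FW} B.A. Francis and W.M. Wonham, The internal model principle of control theory, \emph{Automatica}, 12 (1976).
\bibitem{Ga} J.B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{HPRY} M. Hairer, S. Punshon-Smith, T. Rosati and J. Yi, Lower bounds on the top Lyapunov exponent for linear PDEs driven by the 2D stochastic Navier--Stokes equations, arXiv:2411.10419.
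\bibitem{HR} M. Hairer and T. Rosati, Spectral gap for projective processes of linear SPDEs, arXiv:2307.07472.
\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791.
\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.
\bibitem{HSY} B.R. Hunt, T. Sauer and J.A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.}, 27 (1992).
\bibitem{Is} V. Isakov, \emph{Inverse Problems for Partial Differential Equations}, 2nd ed., Springer, 2006.
\bibitem{LMR} B. Laroche, P. Martin and P. Rouchon, Motion planning for the heat equation, \emph{Internat. J. Robust Nonlinear Control}, 10 (2000).
\bibitem{LR} W. Liu and M. R\"ockner, \emph{Stochastic Partial Differential Equations: An Introduction}, Springer, 2015.
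\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.}, 260 (2011).
\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.
\bibitem{Wo} W.M. Wonham, Optimal stationary control of a linear system with state-dependent noise, \emph{SIAM J. Control}, 5 (1967).
\bibitem{Wu} Z.H. Wu, H.C. Zhou, F. Deng and B.Z. Guo, Disturbance observer-based boundary control for an anti-stable stochastic heat equation with unknown disturbance, arXiv:2201.00106.
\end{thebibliography}
\end{document}
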